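# A Short Proof of the Sugeno Integral Representation of Preferences over Acts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Prade and Sabbadin showed that, in a finite setting, five Savage-style axioms force a preference between acts to be represented by a Sugeno integral. This paper gives a direct proof of their theorem. The idea is to compare each outcome of an act with the act itself. One dominance axiom says that no term of the integral exceeds the utility of the act. The other says that this utility is attained by the term of the worst consequence that is at least as good as the act. No homogeneity identity, decomposition of acts or normal form is needed.

## 1 INTRODUCTION

The Sugeno integral [Sugeno 1977] evaluates an uncertain act by means of minima and maxima only, so it makes sense on a purely ordinal scale. [Dubois, Prade, & Sabbadin 1998] gave it a foundation in the manner of [Savage 1954]. Their main result, Theorem 1, derives the scale, the utility function and the uncertainty measure from axioms on the ranking of acts. The proof they outline evaluates bets, then binary acts, then joins of two nested binary acts, and finally an arbitrary act, viewed as the join of its layers.

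A parallel line of work treats the integral as an aggregation function. [Marichal 2000] characterized it by monotonicity and by commutation with minima and maxima with constants, a property called homogeneity. This was extended to distributive lattices in [Couceiro & Marichal 2010a] and [Cardin & Couceiro 2009]. These results have a constant available at every level of the scale, whereas an act need not be indifferent to any constant act. The appropriate generalization is the theory of quasi-polynomial functions [Couceiro & Marichal 2009, 2010b]. Theorem 17 of the first of these two papers has the shortest proof known to us that can be adapted to the decision-theoretic statement. Related axiomatizations of preferences are given in [Chateauneuf, Grabisch, & Rico 2008] and [Couceiro et al. 2016].

Our proof takes the construction of the scale, the utility and the measure from Dubois, Prade and Sabbadin. It shares with Couceiro and Marichal the device of bounding an act, from below and from above, by a bet truncated by a constant. The simplification comes from the place where the act is cut. Couceiro and Marichal cut at the value of the max-min formula, and must then argue from the maximality of a subset of states. We cut at the rank of the act itself. The inequalities needed on the two sides of the cut then hold by definition, and the axioms apply exactly as they are stated.

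Sections 2 and 3 recall the axioms and the integral. Section 4 contains the whole proof, which uses only the definitions in those two sections, and compares it with earlier proofs. Section 5 deduces the two possibilistic special cases.

## 2 AXIOMS FOR QUALITATIVE DECISION

Let $S$ be a set of states and $X$ a set of consequences, both finite and nonempty. An *act* is a map $\mathbf f:S\to X$. A relation $\preceq$ is given on the set $X^S$ of all acts, with strict part $\prec$ and symmetric part $\sim$. The axioms keep the labels they have in [Dubois, Prade, & Sabbadin 1998].

**Sav 1** *Ranking*: The relation $\preceq$ is complete and transitive.

Write $\mathbf x$ for the constant act with value $x$, and $x\le_P y$ when $\mathbf x\preceq\mathbf y$. The words "best" and "worst" refer to this preorder on $X$, in which ties are allowed. Fix a best consequence $x^*$ and a worst consequence $x_*$. For acts, $\mathbf f\le_P\mathbf g$ means that $\mathbf f(s)\le_P\mathbf g(s)$ in every state $s$.

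**Sav 5** *Non triviality*: $x_*<_P x^*$.

For $A\subseteq S$, let $\mathbf fA\mathbf g$ be the act that agrees with $\mathbf f$ on $A$ and with $\mathbf g$ elsewhere. The *bet* on $A$ is $\mathbf e_A=\mathbf x^*A\mathbf x_*$.

**WS 3** *Weak compatibility with constant acts*: If $x\le_P y$, then $\mathbf xA\mathbf h\preceq\mathbf yA\mathbf h$ for every event $A$ and every act $\mathbf h$.

In each state, $\mathbf f\wedge\mathbf g$ yields the worse of the two outcomes and $\mathbf f\vee\mathbf g$ the better. Ties may be broken in any way. The last two axioms concern all acts $\mathbf f,\mathbf g$ and all constant acts $\mathbf y$.

**RCD** *Restricted conjunctive dominance*: If $\mathbf g\succ\mathbf f$ and $\mathbf y\succ\mathbf f$, then $\mathbf g\wedge\mathbf y\succ\mathbf f$.

**RDD** *Restricted disjunctive dominance*: If $\mathbf f\succ\mathbf g$ and $\mathbf f\succ\mathbf y$, then $\mathbf f\succ\mathbf g\vee\mathbf y$.

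## 3 THE SUGENO INTEGRAL AS A UTILITY

A *scale* is a finite chain $L$ with bottom $0_L$ and top $1_L\ne0_L$. A *utility function* is a map $\mu:X\to L$ whose range contains $0_L$ and $1_L$. A *monotonic measure* is a map $\sigma:2^S\to L$ that is nondecreasing for inclusion, with $\sigma(\emptyset)=0_L$ and $\sigma(S)=1_L$.

**Definition 1** *Sugeno utility of an act*:

$$u_S(\mathbf f)=\max_{x\in X}\min(\mu(x),\sigma(F_x)),\qquad F_x=\{s\in S:\mu(\mathbf f(s))\ge\mu(x)\}.\tag{1}$$

The next two propositions are known, and Section 4 uses neither. The first is the usual reading of the integral as a threshold, familiar from the h-index [Torra & Narukawa 2008]. For $\lambda\in L$, put $[\mathbf f]_\lambda=\{s:\mu(\mathbf f(s))\ge\lambda\}$.

**Proposition 1** *For all $\lambda\in L$, $u_S(\mathbf f)\ge\lambda\Leftrightarrow\sigma([\mathbf f]_\lambda)\ge\lambda$. Moreover, $u_S(\mathbf f)=\max_{\lambda\in L}\min(\lambda,\sigma([\mathbf f]_\lambda))$.*

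**Proof.** If the term of $x$ in (1) is at least $\lambda$, then $F_x\subseteq[\mathbf f]_\lambda$ and $\sigma(F_x)\ge\lambda$. This gives the forward implication. Next choose $x$ with $\mu(x)$ least subject to $\mu(x)\ge\lambda$. Then $F_x=[\mathbf f]_\lambda$, so $u_S(\mathbf f)\ge\min(\lambda,\sigma([\mathbf f]_\lambda))$. This gives the backward implication. It also gives the formula, since each term of (1) occurs there with $\lambda=\mu(x)$. □

The second proposition says that the axioms are necessary.

**Proposition 2** *The ranking of acts by $u_S$ satisfies* **Sav 1**, **WS 3**, **Sav 5**, **RCD** *and* **RDD**.

**Proof.** **Sav 1** is clear, and $u_S(\mathbf y)=\mu(y)$ gives **Sav 5**. Improving outcomes can only enlarge each $F_x$, which gives **WS 3**. For **RCD**, take $\lambda=\min(u_S(\mathbf g),\mu(y))$. Then $[\mathbf g\wedge\mathbf y]_\lambda=[\mathbf g]_\lambda$, so Proposition 1 gives $u_S(\mathbf g\wedge\mathbf y)\ge\lambda>u_S(\mathbf f)$. For **RDD**, take $\lambda=u_S(\mathbf f)$. Then $[\mathbf g\vee\mathbf y]_\lambda=[\mathbf g]_\lambda$, so Proposition 1 gives $u_S(\mathbf g\vee\mathbf y)<\lambda$. □

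## 4 DIRECT PROOF OF THE REPRESENTATION THEOREM

The only preliminary is monotonicity (Lemma 4 of Dubois, Prade and Sabbadin), which we prove here.

**Lemma 1** *Under* **Sav 1** *and* **WS 3**, *$\mathbf f\le_P\mathbf g$ implies $\mathbf f\preceq\mathbf g$.*

**Proof.** Turn $\mathbf f$ into $\mathbf g$ one state $s$ at a time. Each change is a weak improvement, by **WS 3** with $A=\{s\}$ and $\mathbf h$ the current act. □

**Theorem 1** [Dubois, Prade, & Sabbadin 1998] *If $\preceq$ satisfies* **Sav 1**, **WS 3**, **Sav 5**, **RCD** *and* **RDD**, *there are a finite scale $L$, a utility function $\mu:X\to L$ and a monotonic measure $\sigma:2^S\to L$ such that, for all acts, $\mathbf f\preceq\mathbf f'\Leftrightarrow u_S(\mathbf f)\le u_S(\mathbf f')$.*

**Proof.** Let $L$ be the finite chain of indifference classes of acts, and let $u(\mathbf f)$ be the class of $\mathbf f$. Put $\mu(x)=u(\mathbf x)$ and $\sigma(A)=u(\mathbf e_A)$. By Lemma 1, $\mu(x_*)$ and $\mu(x^*)$ are the bottom and top of $L$, and $\sigma$ is a monotonic measure. Bottom and top differ by **Sav 5**. Since $u$ represents $\preceq$, it suffices to fix an act $\mathbf f$ and show that $u(\mathbf f)$ is the largest term of (1).

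**Step 1.** *No term exceeds $u(\mathbf f)$.* For any $x\in X$,

$$\mathbf e_{F_x}\wedge\mathbf x\le_P\mathbf f,$$

because the left side is no better than $x$ on $F_x$ and no better than $x_*$ elsewhere. By Lemma 1 and **RCD**, the acts $\mathbf e_{F_x}$ and $\mathbf x$ cannot both be strictly preferred to $\mathbf f$. That is, $\min(\mu(x),\sigma(F_x))\le u(\mathbf f)$.

**Step 2.** *Some term reaches $u(\mathbf f)$.* As $\mathbf x^*\succeq\mathbf f$, there is a worst consequence $a$ with $\mathbf a\succeq\mathbf f$. Suppose that $\mathbf f\succ\mathbf e_{F_a}$. Then $\mathbf f\succ\mathbf x_*$, so there is a best consequence $b$ with $\mathbf f\succ\mathbf b$, and **RDD** gives $\mathbf f\succ\mathbf e_{F_a}\vee\mathbf b$. This contradicts Lemma 1, since

$$\mathbf f\le_P\mathbf e_{F_a}\vee\mathbf b.$$

Indeed, on $F_a$ the right side is as good as $x^*$. Outside $F_a$, the outcome $\mathbf f(s)$ is strictly worse than $a$, hence strictly worse than $\mathbf f$ as a constant act, hence no better than $b$. Therefore $\mathbf e_{F_a}\succeq\mathbf f$, and $\min(\mu(a),\sigma(F_a))\ge u(\mathbf f)$. □

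The event $F_a$ has a plain meaning. Call an outcome of $\mathbf f$ disappointing if the decision-maker would rather keep $\mathbf f$ than receive that outcome for sure. Then $F_a$ is the event that $\mathbf f$ does not disappoint, and Step 2 says that betting on this event is at least as good as $\mathbf f$.

**Remark:** Any adaptation of the earlier proofs also needs Lemma 1 and the construction of $L$, $\mu$ and $\sigma$. Steps 1 and 2 replace everything that comes afterwards.

1. The outline in [Dubois, Prade, & Sabbadin 1998] first computes $u(\mathbf xA\mathbf x_*)$. It then shows that $u$ turns the join of two nested acts of this kind into a maximum, and finally passes to the join of all the layers of $\mathbf f$. Above, no auxiliary act is evaluated and $\mathbf f$ is never decomposed.

2. The proof of Theorem 17 in [Couceiro & Marichal 2009] is the closest to ours. To apply it, one first derives from the axioms the identities
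$$u(\mathbf g\wedge\mathbf y)=\min(u(\mathbf g),\mu(y)),\qquad u(\mathbf g\vee\mathbf y)=\max(u(\mathbf g),\mu(y)).\tag{2}$$
It then shows that $u(\mathbf f)$ equals $c=\max_{I\subseteq S}\min(\sigma(I),\min_{s\in I}\mu(\mathbf f(s)))$. Its lower bound is essentially our Step 1. For the upper bound, it selects a maximizing subset and forms $J=\{s:\mu(\mathbf f(s))\le c\}$. It proves by contradiction that $J\ne\emptyset$, bounds $\mathbf f$ by a truncated bet on $S\setminus J$, and proves by a second contradiction that $\sigma(S\setminus J)\le c$. One must still identify $c$ with (1). Our choice of $a$ names a maximal term of (1) in advance. The truncated bet remains, but the identities (2), the maximizing subset, the two claims about $J$ and the change of formula all disappear.

3. The proof of Theorem 13 in [Couceiro & Marichal 2010b], which covers distributive lattices, also starts from (2). It derives a horizontal decomposition and then a median decomposition, which it iterates over the states to obtain a lattice polynomial. Reaching (1) from there uses the normal form of [Goodstein 1967]. One can instead squeeze $u$ between the disjunctive and conjunctive normal forms, but their equality must then be proved.

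The other axiomatizations mentioned in Section 1 are cited for their results only, and we have not compared their proofs line by line.

## 5 THE OPTIMISTIC AND PESSIMISTIC CASES

Let **DD** and **CD** be the axioms obtained from **RDD** and **RCD**, respectively, by allowing any act in place of $\mathbf y$. Let $n$ be the order-reversing bijection of $L$. For completeness, we deduce Theorems 2 and 3 of [Dubois, Prade, & Sabbadin 1998]. As in that paper, this is done by applying the stronger axioms to bets.

**Theorem 2** *Assume the hypotheses of Theorem 1. If* **DD** *holds, there is $\pi:S\to L$ with $\max_s\pi(s)=1_L$ such that*
$$u_S(\mathbf f)=\max_{s\in S}\min(\pi(s),\mu(\mathbf f(s))).$$
*If* **CD** *holds, there is such a $\pi$ with*
$$u_S(\mathbf f)=\min_{s\in S}\max(n(\pi(s)),\mu(\mathbf f(s))).$$

**Proof.** Under **DD**, the act $\mathbf e_{A\cup B}=\mathbf e_A\vee\mathbf e_B$ cannot be strictly preferred to both $\mathbf e_A$ and $\mathbf e_B$. Hence $\sigma(A\cup B)=\max(\sigma(A),\sigma(B))$. Put $\pi(s)=\sigma(\{s\})$. For $\lambda>0_L$, we have $\sigma([\mathbf f]_\lambda)\ge\lambda$ exactly when some state satisfies both $\mu(\mathbf f(s))\ge\lambda$ and $\pi(s)\ge\lambda$.

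Under **CD**, likewise, $\sigma(A\cap B)=\min(\sigma(A),\sigma(B))$. Put $\pi(s)=n(\sigma(S\setminus\{s\}))$, so that $\sigma(A)=\min_{s\notin A}n(\pi(s))$, an empty minimum being $1_L$. Then $\sigma([\mathbf f]_\lambda)\ge\lambda$ exactly when every state satisfies $\mu(\mathbf f(s))\ge\lambda$ or $n(\pi(s))\ge\lambda$.

In both cases Proposition 1 gives the formula. The equality $\max_s\pi(s)=1_L$ follows from $\sigma(S)=1_L$ in the first case and from $\sigma(\emptyset)=0_L$ in the second. □

## 6 CONCLUDING REMARKS

Once an act is used as the benchmark for its own outcomes, each dominance axiom gives one half of the representation: **RCD** yields $u_S\le u$, and **RDD** yields $u\le u_S$. The proof does not require acts to have certainty equivalents, and it does not require distinct consequences to be strictly ranked.

The argument also shows how little of the hypotheses is used. The two dominance axioms are invoked only when $\mathbf g$ is a bet, which parallels the Boolean homogeneity conditions of [Couceiro & Marichal 2010c]. Finiteness of $S$ serves only to prove Lemma 1 and to make $L$ finite. If the conclusion of Lemma 1 is assumed in place of **WS 3**, the proof of Theorem 1 applies unchanged to any state space with finitely many consequences, the scale being then a bounded chain.

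## References

[Cardin & Couceiro 2009] Cardin, M., and Couceiro, M. 2009. Invariant functionals on completely distributive lattices. arXiv:0911.0903.

[Chateauneuf, Grabisch, & Rico 2008] Chateauneuf, A.; Grabisch, M.; and Rico, A. 2008. Modeling attitudes toward uncertainty through the use of the Sugeno integral. *Journal of Mathematical Economics* 44.

[Couceiro et al. 2016] Couceiro, M.; Dubois, D.; Prade, H.; and Waldhauser, T. 2016. Decision-making with Sugeno integrals: bridging the gap between multicriteria evaluation and decision under uncertainty. *Order* 33:517–535.

[Couceiro & Marichal 2009] Couceiro, M., and Marichal, J.-L. 2009. Axiomatizations of quasi-polynomial functions on bounded chains. *Aequationes Mathematicae* 78. arXiv:0811.3913.

[Couceiro & Marichal 2010a] Couceiro, M., and Marichal, J.-L. 2010. Characterizations of discrete Sugeno integrals as polynomial functions over distributive lattices. *Fuzzy Sets and Systems* 161. arXiv:0808.2619.

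[Couceiro & Marichal 2010b] Couceiro, M., and Marichal, J.-L. 2010. Quasi-polynomial functions over bounded distributive lattices. *Aequationes Mathematicae* 80. arXiv:0909.3009.

[Couceiro & Marichal 2010c] Couceiro, M., and Marichal, J.-L. 2010. Representations and characterizations of polynomial functions on chains. *Journal of Multiple-Valued Logic and Soft Computing* 16. arXiv:0811.0309.

[Dubois, Prade, & Sabbadin 1998] Dubois, D.; Prade, H.; and Sabbadin, R. 1998. Qualitative decision theory with Sugeno integrals. In *Proc. of the 14th Conf. on Uncertainty in Artificial Intelligence*, 121–128. arXiv:1301.7372.

[Goodstein 1967] Goodstein, R. L. 1967. The solution of equations in a lattice. *Proceedings of the Royal Society of Edinburgh, Section A* 67.

[Marichal 2000] Marichal, J.-L. 2000. On Sugeno integral as an aggregation function. *Fuzzy Sets and Systems* 114:347–365.

[Savage 1954] Savage, L. J. 1954. *The Foundations of Statistics*. New York: Wiley.

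[Sugeno 1977] Sugeno, M. 1977. Fuzzy measures and fuzzy integrals: a survey. In *Fuzzy Automata and Decision Processes*, 89–102. North-Holland.

[Torra & Narukawa 2008] Torra, V., and Narukawa, Y. 2008. The h-index and the number of citations: two fuzzy integrals. *IEEE Transactions on Fuzzy Systems* 16:795–797.
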